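# The Cost of Pre-Signing Collateral Redistribution in Bitcoin-Backed Loans

Claude

*Autonomous unpublished manuscript*

## Abstract

The oracle-based loan of Hubáček, Václavek, and Yeo moves excess collateral into a temporary account, or back, after each of $q$ price queries. For Bitcoin, they propose splitting the collateral into equal chunks. We study how far this design can be improved when all transactions are signed in advance and every price path must be handled. Call a protocol *safe* if a partially confirmed update leaves the account between its old and new balance. To track the excess within $1/N$ of its maximum, $N$ equal chunks are safe and need at most $Nq$ pre-signed transactions. We prove that $N$ is an exact threshold. For fixed $N$, a safe protocol that always keeps fewer than $N$ outputs in the account, or always posts fewer than $N$ transactions per query, needs $2^{\Omega(q)}$ pre-signed transactions.

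We also let $N$ grow, with the maximum excess a fixed fraction of the collateral. Up to logarithmic factors, safe protocols of polynomial size then need $\min\{N,\sqrt q\}$ outputs and $\min\{N,q\}$ transactions per query, and each bound is separately attainable. Without safety, $\Theta(\log\log N)$ transactions per query are necessary and sufficient for size subexponential in $q$.

**Keywords:** Bitcoin, Loans, Pre-signed transactions, Discreet log contracts, Covenants, Lower bounds

## 1 Introduction

Loans backed by Bitcoin let holders obtain fiat without selling their coins. Hubáček, Václavek, and Yeo [7] recently designed such loans for a borrower, a lender, and an arbiter with limited custody. Their protocol $\Pi_2$ queries a price oracle $q$ times. When the price rises, the excess collateral goes to a temporary account of the arbiter, and when it falls, the coins come back. This keeps the incentives of both parties aligned and lets them stay offline. In this work, we study what the redistribution costs on Bitcoin.

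*Current approaches to contracts with offline parties.* The standard way to constrain where bitcoins go is to sign all permitted transactions in advance and to unlock them with oracle attestations [6, 8]. A signature names the output that it spends, and this name is a hash that depends on the output's entire ancestry. Two outputs with equal values and different pasts therefore need different signatures. There are two natural designs:

- **Single pot:** each query spends the whole collateral and recreates both accounts. This is cheap on chain, but every price path needs its own transactions.
- **Equal chunks:** the collateral is cut into chunks that move between the accounts [7, Section 5.2 and Appendix C]. If each chunk moves on its own, few signatures suffice, but fine precision takes many outputs and many posted transactions.

### 1.1 Pre-Signed Collateral Redistribution

The choice of the number of chunks is left to the users in [7]. Many other designs are possible. A contract could use unequal denominations, make change, or merge small outputs from time to time. We ask whether any of them combines the small on-chain cost of the single pot with the small setup of equal chunks.

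Both designs above are *safe*: if only part of an update is confirmed, the temporary account still lies between its old and new balance. Binary denominations moved one at a time are not. Going from 7 units to 8, the arbiter may hold 15 units or none.

### 1.2 Our Results

Let $N$ be the maximum excess divided by the required precision. We assume throughout that the maximum excess is a fixed fraction $\mu\in(0,1)$ of the collateral, and that the protocol works on every price path. Its *size* is the number of transactions that can ever occur. Its *width* is the largest number of outputs in the temporary account, and its *load* is the largest number of transactions posted for one query.

Our first result is that equal chunks cannot be improved when $N$ is fixed and $q$ grows. They have width $N$, load $N$, and size at most $Nq$. Every safe protocol of smaller width or smaller load has size exponential in $q$ (Theorem 3). This holds under arbitrary splitting and merging of outputs.

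Next, we determine the exponents for safe protocols up to logarithmic factors. Width $k\le N/2$ forces the logarithm of the size to grow at least like $q/k^2$, and load $c\le N/2$ forces it to grow at least like $(q/c)\log(c+1)$. We give a nearly matching protocol for each bound (Theorems 4–7). In particular, equal chunks *can* be beaten at fine precision: $O(\sqrt{q\log N})$ outputs suffice for polynomial size.

For example, take hourly queries for a year, a loan that continues until the price doubles, and $N=100$. Equal chunks need at most 876,000 transactions. Every safe protocol that posts at most ten transactions per query needs more than $2^{42}$.

Finally, we drop safety. The least load that permits size subexponential in $q$ is then $\Theta(\log\log N)$ (Theorem 8).

All our bounds count transactions. We idealize the mechanism that unlocks them, so the lower bounds hold for every such mechanism, and the upper bounds exclude its cost.

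### 1.3 Related Work

The closest work is [7], which sketches the chunked implementation without counting its signatures. Other lending protocols [3, 15, 16] address atomicity, incentives, and liquidation risk.

Compilers for Bitcoin contracts sign a tree of possible executions in advance [2]. That such trees can be exponentially large is folklore. Known alternatives are renegotiation by online parties [1] and changes to Bitcoin [4, 10]; see [14] for a comparison of covenant mechanisms. We are not aware of an earlier superpolynomial lower bound that applies to all pre-signed implementations of a contract.

Several of our tools have precedents. A family of pre-signed transactions is an occurrence net [11], and McMillan [9] exploited the fact that independent events keep such nets small. Our potential is a value-weighted relative of the sum-of-logarithms potential of Sleator and Tarjan [13]. Using separate channels for the two directions of payment comes from duplex micropayment channels [5]. Stocking several coins of each denomination for a bounded number of exact payments is the subject of the $k$-payment problem [12].

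### 1.4 Glossary

- **Main account:** the contract holding the collateral that backs the loan.
- **Excess:** the coins by which the collateral exceeds its initial fiat value.
- **Temporary account:** the secondary contract that holds the excess.
- **Output:** an indivisible amount of bitcoin, created once and spent at most once.
- **Batch:** the transactions posted in response to one query.

## 2 Model

*Notation.* We write $\log$ for the binary logarithm. Constants in asymptotic notation may depend on $\mu$.

*Loan setting and assumptions.* We measure coins in units of the required precision. The collateral is $y$ units and the initial price is $p_0$. At price $p$, the excess is $\max\{0,\,y(1-p_0/p)\}$. Let $p_{\max}>p_0$ be the highest price at which the loan continues, and put $\mu=1-p_0/p_{\max}$. The maximum excess is $N=\mu y$, which we take to be an integer with $N\ge2$. Thus query $t$ returns an arbitrary *target* $x_t\in[0,N]$. We ignore fees.

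*Transactions and states.* Every output $u$ has a value $\mathrm{val}(u)\ge0$ and is either *main* or *temporary*. The initial outputs are main and have total value $y$. A transaction spends some outputs and creates fresh outputs of the same total value. Every non-initial output has exactly one creating transaction, and no transaction is its own ancestor.

A *state* is a finite set of transactions that contains the creators of all non-initial outputs it spends, and spends no output twice. An output is *live* in a state if it is initial or created there, and is not spent there. The live outputs always have total value $y$.

The *balance* $b(K)$ of a state $K$ is the value of its live temporary outputs. Let $\mathrm{net}(T)$ be the temporary value that $T$ creates minus the temporary value that it spends. Then $b(K)=\sum_{T\in K}\mathrm{net}(T)$.

**Observation 1.** *The intersection of two states is a state. If states $K,K'$ lie in a common state, then $K\cup K'$ is a state and $b(K\cup K')+b(K\cap K')=b(K)+b(K')$.*

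*Proof.* Creators are unique, so both sets contain the creators they need. A subset of a state spends nothing twice. The identity holds because $b$ is a sum over transactions. ∎

*Protocols and costs.* A *history* is a sequence $(x_1,\dots,x_t)$ of targets with $t\le q$. A *protocol* assigns a state to every history. The empty history gets the empty state, and each query adds a batch to the previous state. The state $I$ after query $t$ must satisfy
$$x_t\le b(I)<x_t+1,\qquad\text{and}\qquad b(I)=0\ \text{ if }x_t=0 .$$
This is the guarantee that chunks of one unit give in [7]. The main account never exceeds its initial fiat value, and it holds everything when there is no excess.

The *size* $P$ is the number of distinct transactions in all assigned states. The *width* is the maximum number of live temporary outputs in an assigned state. The *load* is the maximum number of transactions in a batch.

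*Threat model and safety.* An attestation unlocks a whole batch, but its transactions are confirmed separately, in any order that respects their dependencies. A protocol is *safe* if, whenever one query leads from $I$ to $I'$, every state $K$ with $I\subseteq K\subseteq I'$ has $b(K)$ between $b(I)$ and $b(I')$.

A protocol is *one-way* if no batch contains both a transaction of positive net and one of negative net. One-way protocols are safe. They include the implementation in [7] and every protocol of load one.

## 3 Basic Protocol with Equal Chunks

We start with the design of [7], where we take care to move every chunk separately.

### 3.1 Protocol Details

A *lane* of capacity $B$ is a portion of $B$ units that never shares a transaction with other funds. Its *level*, in $\{0,\dots,B\}$, is the amount that it has in the temporary account. A lane occupies at most two outputs. Each of its transactions spends the current outputs and creates those for a new level. Hence a transaction is determined by its lane and by the sequence of levels visited so far.

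All our protocols consist of lanes and reach the balance $\lceil x_t\rceil$ exactly. Unused collateral stays in one main output. The basic protocol $\mathsf R_1$ is as follows.

**Contract creation:** Create $N$ lanes of capacity one.

**Collateral redistribution:** After query $t$, lane $j$ has level one if and only if $j\le\lceil x_t\rceil$.

### 3.2 Protocol Optimality

**Observation 2.** *$\mathsf R_1$ is one-way and has width $N$, load $N$, and size at most $Nq$.*

*Proof.* All lanes that move in a batch move in the same direction. The levels of a lane alternate, so its transaction is determined by the number of earlier moves, which is less than $q$. ∎

The following theorem, proved in Appendix B, shows that saving even one output or one posted transaction changes the growth from linear to exponential.

**Theorem 3.** *Every safe protocol of width at most $N-1$ or load at most $N-1$ satisfies*
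$$\log(P+1)\ \ge\ \frac1{2Ny}\left\lfloor\frac q{2N^2+1}\right\rfloor .$$

The idea behind all our lower bounds is that a choice is never forgotten. If two price paths spend an output in different ways, no later transaction descends from both choices. On one of the paths, the value of that output is therefore left with at most half of its pre-signed future. Value is conserved, so the protocol cannot keep replacing these coins with fresh ones. It remains to force such choices again and again.

## 4 Protocols with a Smaller On-Chain Cost

In this section, we quantify what smaller width and smaller load cost.

### 4.1 Reducing the Number of Outputs

A lane that always climbs to its capacity in unit steps, and then descends to zero in unit steps, has only one possible level sequence. Branching arises only when it turns around early. Our protocol $\mathsf R_2$ makes early turns rare and spreads them over many lanes. Each measure saves a factor of about $k$ in the exponent.

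#### 4.1.1 Protocol Details

Given an integer $k\ge1$, let $B=\lfloor (y-N)/(4k)\rfloor$. If $B=0$, then $N=O(k)$ and we use $\mathsf R_1$. Otherwise, let $m=\lfloor k/\log(2B)\rfloor$.

**Contract creation:**

- Create $\lfloor N/B\rfloor+1+k$ *large* lanes of capacity $B$.
- For each $i\ge0$ with $2^i<B$, create $m$ *small* lanes of capacity $2^i$.

Each lane is *empty*, *full*, *rising*, or *falling*. At most one lane is rising and at most one is falling. Every transaction changes a level by one.

**Increasing the balance:**

1. If a lane is rising, raise it until it is full or the target is met.
2. While at least $B$ units remain to be moved, fill an empty large lane.
3. Suppose that $d$ units remain, with $0<d<B$. If there is an empty small lane for each nonzero binary digit of $d$, fill these lanes. Otherwise, take an empty large lane with the fewest reversals (defined below), raise it to level $d$, and declare it rising.

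**Decreasing the balance:** Repeat the following until the target is met.

1. If no lane is falling, declare a full lane falling. If there is no full lane either, declare the rising lane falling. The latter event is a *reversal*.
2. Lower the falling lane by one. At level zero it becomes empty.

#### 4.1.2 Protocol Cost and Optimality

The next two theorems are proved in Appendices C and B, respectively.

**Theorem 4.** *For every integer $k\ge1$, the protocol $\mathsf R_2$ is one-way, has $O(k)$ live outputs in both accounts together, and has size at most $q\cdot N^{O(1+q\log N/k^2)}$.*

**Theorem 5.** *Every safe protocol of width at most $k$, for an integer $1\le k\le N/2$, satisfies*
$$\log(P+1)\ \ge\ \frac{\mu}{4k}\left\lfloor\frac q{4k+1}\right\rfloor .$$

### 4.2 Reducing the Number of Posted Transactions

The load of $\mathsf R_2$ can be $N$. Our protocol $\mathsf R_3$ instead moves each lane in a single transaction. When $N$ is much larger than $q$, it first splits the target into several scales.

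#### 4.2.1 Protocol Details

Fix an integer $m\ge1$. A *component* with range $n$ and reserve $g$ tracks integer targets in $[0,n]$ using at most $n+g$ units. Let $B=\lfloor g/(2m)\rfloor$. If $B=0$, the component runs $\mathsf R_1$ with $n$ lanes. Otherwise, it has $\lfloor n/B\rfloor+1+m$ lanes of capacity $B$ and follows the rules of $\mathsf R_2$, with three changes:

- There are no small lanes.
- All steps of one lane in one batch form a single transaction. We call it a *stop* if it ends at a level strictly between $0$ and $B$.
- Whenever an empty lane is needed, we take one with the fewest stops so far.

**Contract creation:** Let $s\ge0$ be the largest integer with $2^s\le(y-N)/(8q)$, or $s=0$ if there is none.

- For $0\le j<s$, create a component with range $2q$ and reserve $2q$, counted in multiples of $2^j$.
- Create a top component with range $\lfloor N/2^s\rfloor$ and reserve $(y-N)/2^{s+1}$, counted in multiples of $2^s$.

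**Collateral redistribution:** We maintain the rounded target in the form $a=r+2a'$, starting from $r=a'=0$.

- When $a$ increases, first use the increase to bring $r$ up to $q$ if it is lower. Of the remaining amount $d$, add $d\bmod2$ to $r$ and $\lfloor d/2\rfloor$ to $a'$.
- When $a$ decreases by $d$, subtract $h=\min\{a',\lfloor d/2\rfloor\}$ from $a'$ and $d-2h$ from $r$.

Component $0$ tracks $r$, and we split $a'$ in the same way for the next component. After $s$ splits, the top component tracks what is left.

#### 4.2.2 Protocol Cost and Optimality

The proofs are again in Appendices C and B.

**Theorem 6.** *For every integer $m\ge1$, the protocol $\mathsf R_3$ is one-way, has load $O(m\log(2+N/q))$, and has size at most $q\cdot N^{O(1+q/m)}$.*

**Theorem 7.** *Every safe protocol of load at most $c$, for an integer $1\le c\le N/2$, satisfies*
$$\log(P+1)\ \ge\ \frac{\mu}{32}\,(q-4c-1)\,\frac{\log(c+1)}{c+1}.$$

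Theorem 7 allows any number of outputs and arbitrarily large transactions. The example in Section 1.2 is the case $q=8760$, $\mu=1/2$, and $c=10$.

### 4.3 Giving Up Safety

Without safety, width is no obstacle. A single lane can run through the fixed cycle of levels $0,1,\dots,N,0,1,\dots$, which gives width one and size at most $Nq$. For load, binary chunks give $O(\log N)$. Our protocol $\mathsf R_4$ does better by using the $y-N$ spare units to stock many small denominations.

#### 4.3.1 Protocol Details

Let $n=\lfloor\log y\rfloor$. Fix an integer $e_0\ge2$ with $4\cdot2^{-e_0/2}\le1-\mu$, and put $e_{i+1}=\lfloor3e_i/2\rfloor$. Let $\beta_i=2^{\max\{0,\,n-e_i\}}$, and let $s$ be the first index with $\beta_s=1$. Every lane below moves only between empty and full, in one transaction.

**Contract creation:** Group $0$ has $\lfloor N/\beta_0\rfloor$ lanes of capacity $\beta_0$. For $1\le i\le s$, group $i$ has one lane of each capacity $d\beta_i$ with $1\le d<\beta_{i-1}/\beta_i$.

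**Collateral redistribution:** Write $\lceil x_t\rceil=\sum_i d_i\beta_i$ in mixed radix. Make $d_0$ lanes of group $0$ full. For each $i\ge1$ with $d_i>0$, make the lane of capacity $d_i\beta_i$ in group $i$ full. Make all other lanes empty.

#### 4.3.2 Protocol Cost and Optimality

The following theorem is proved in Appendix D.

**Theorem 8.** *The protocol $\mathsf R_4$ has load $O(1+\log\log N)$ and size $O(Nq)$. Conversely, if $c\ge1$ is an integer and $N\ge4(32c^3/\mu)^{2^c}$, then every protocol of load at most $c$, safe or not, satisfies $\log(P+1)\ge q/N^2$.*

Thus size subexponential in $q$ requires load at least $(1-o(1))\log\log N$, where $o(1)$ tends to zero as $N$ grows.

## 5 Discussion and Extensions

### 5.1 Comparison of the Protocols

**Corollary 9.** *For safe protocols of size $(qN)^{O(1)}$, the least possible width and the least possible load obey the following bounds.*

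| | Lower bound | Upper bound |
|---|---|---|
| Width | $\Omega\big(\min\{N,\sqrt{q/\log(qN)}\}\big)$ | $O\big(\min\{N,\sqrt{q\log N}\}\big)$ |
| Load | $\Omega\big(\min\{N,\,q/\log(qN)\}\big)$ | $O\big(\min\{N,\,q\log N\}\big)$ |

*Moreover, fix $\alpha\in(0,1)$. For large $N$, $q\ge5N$, and $N^\alpha\le c\le N/2$, the least size of a safe protocol of load at most $c$ is $N^{\Theta(q/c)}$.*

*Proof.* For $k,c\le N/2$, Theorems 5 and 7 give $q=O(k^2\log(qN))$ and $q=O(c\log(qN))$. For the upper bounds, use Observation 2, Theorem 4 with $k=\lceil\sqrt{q\log N}\rceil$, and Theorem 6 with $m=q$.

In the last claim, $q-4c-1\ge q/2$ and $\log c\ge\alpha\log N$, so Theorem 7 gives the lower bound. Theorem 6 with $m=\Theta(c)$ gives the upper bound, since $q\le N^{1+q/c}$. ∎

*Example usage scenarios.* With very frequent queries and coarse precision, equal chunks are the best safe choice. With few queries and fine precision, $\mathsf R_2$ needs far fewer outputs and $\mathsf R_3$ posts far fewer transactions. The protocol $\mathsf R_4$ suits parties who accept the risk of a partially confirmed batch.

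### 5.2 Extensions and Connections

*From transactions to signatures.* Every output held by either contract needs a pre-signed way to spend it, if only for the final settlement. Each such signature names the output. The size is therefore a lower bound on the number of signatures made at setup. This remains true if separately signed inputs are combined into one transaction later, because every combination creates differently named outputs.

*Covenants.* Our model excludes signatures that do not name the spent output, such as those proposed in [4], and scripts that constrain the spending transaction [10]. With either, one template for each query, old level, and new level suffices. This gives width one, load one, and $q(N+1)^2$ templates. Theorem 7 therefore separates these mechanisms exponentially from pre-signing.

*Scope.* Our lower bounds concern moving the excess on chain. They do not apply to the variant in [7] that only records the excess, or to the two protocols there that use no oracle. They are also worst-case over price paths.

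## 6 Conclusion

In this work, we showed that the equal chunks of [7] have the least width and the least load among safe pre-signed protocols of size subexponential in the number of queries. Below half of that threshold, we determined the exponent of the size up to logarithmic factors, and we found the threshold for load without safety up to a constant factor. It remains open to close the logarithmic gaps, to analyze a cryptographic realization of our unlocking rules, and to treat protocols that may fail on unlikely price paths.

## References

1. M. Bartoletti, M. Murgia, and R. Zunino. Renegotiation and recursion in Bitcoin contracts. arXiv:2003.00296, 2020.
2. M. Bartoletti and R. Zunino. BitML: A calculus for Bitcoin smart contracts. In *ACM CCS*, 2018.
3. M. Black, T. Liu, and T. Cai. Atomic loans: Cryptocurrency debt instruments. arXiv:1901.05117, 2019.
4. C. Decker and A. Towns. BIP 118: SIGHASH_ANYPREVOUT for Taproot scripts.
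5. C. Decker and R. Wattenhofer. A fast and scalable payment network with Bitcoin duplex micropayment channels. In *SSS*, 2015.
6. T. Dryja. Discreet log contracts. MIT Digital Currency Initiative, 2017.
7. P. Hubáček, J. Václavek, and M. Yeo. Foundations of fiat-denominated loans collateralized by cryptocurrencies. arXiv:2510.25878, 2025.
8. V. Madathil, S. A. Thyagarajan, D. Vasilopoulos, L. Fournier, G. Malavolta, and P. Moreno-Sanchez. Cryptographic oracle-based conditional payments. In *NDSS*, 2023.
9. K. L. McMillan. Using unfoldings to avoid the state explosion problem in the verification of asynchronous circuits. In *CAV*, 1992.
10. M. Möser, I. Eyal, and E. G. Sirer. Bitcoin covenants. In *Financial Cryptography Workshops*, 2016.
11. M. Nielsen, G. Plotkin, and G. Winskel. Petri nets, event structures and domains, part I. *Theoretical Computer Science* 13, 1981.
12. B. Patt-Shamir, Y. Tsiounis, and Y. Frankel. Exact analysis of exact change: The $k$-payment problem. *SIAM Journal on Discrete Mathematics* 13, 2000.
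13. D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *Journal of the ACM* 32, 1985.
14. J. Swambo, S. Hommel, B. McElrath, and B. Bishop. Bitcoin covenants: Three ways to control the future. arXiv:2006.16714, 2020.
15. N. Wang and J. Y. Yu. Performance guarantees for permissionless lending. arXiv:2610.34774, 2026.
16. Wrapless: The trustless lending protocol on top of Bitcoin. arXiv:2507.06064, 2025.

## A Conflicts and the Potential of a State

Fix a protocol of finite size $P$. All transactions below belong to it. Let $\mathrm{past}(T)$ consist of $T$ and all its ancestors. This set is a state, and it lies in every state containing $T$. For a transaction $T$ and an output $u$, define
$$D(T)=\#\{T':T\in\mathrm{past}(T')\},\qquad D(u)=1+\#\{T':u\text{ is spent in }\mathrm{past}(T')\}.$$
Then $1\le D(u)\le P+1$, and
$$\sum_{T\text{ spends }u}D(T)\le D(u),\qquad D(v)\le D(T)\ \text{ if }T\text{ creates }v. \tag{1}$$
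The first inequality holds because no past contains two spenders of $u$. The second holds because every $T'$ counted for $v$ is a proper descendant of $T$.

The *potential* of a state is
$$\Phi(K)=\sum_{u\text{ live in }K}\mathrm{val}(u)\ln D(u)\ \in\ [0,\;y\ln(P+1)].$$
An output is *disputed* between states $J$ and $J'$ if both spend it, by different transactions. The *conflict* $C(J,J')$ is the total value of the disputed outputs.

**Lemma 10.** *Let $I,J,J'$ be states with $I\subseteq J\cap J'$. Put $\delta=\Phi(I)-\Phi(J)$ and $\delta'=\Phi(I)-\Phi(J')$. Then $\delta,\delta'\ge0$. If $C(J,J')\ge w>0$, then*
$$e^{-\delta/w}+e^{-\delta'/w}\le1 .$$

*Proof.* Add the transactions of $J\setminus I$ one at a time, ancestors first. By (1) and conservation of value, adding $T$ lowers $\Phi$ by at least
$$\sum_{u\text{ spent by }T}\mathrm{val}(u)\ln\frac{D(u)}{D(T)},$$
and every term is nonnegative. The same holds for $J'$.

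Let $u$ be disputed, with spenders $T_u\in J$ and $T'_u\in J'$. Neither lies in $I$, since otherwise one of $J,J'$ would contain both. Put $a_u=D(T_u)/D(u)$ and $a'_u=D(T'_u)/D(u)$. By (1), $a_u+a'_u\le1$. Write $C=C(J,J')$. The weighted AM–GM inequality over the disputed outputs gives
$$e^{-\delta/w}\le e^{-\delta/C}\le\prod_u a_u^{\mathrm{val}(u)/C}\le\sum_u\frac{\mathrm{val}(u)}C\,a_u .$$
Adding the corresponding bound for $\delta'$ proves the claim. ∎

**Corollary 11.** *Suppose that every history of length at most $q-n$ has two continuations, each by at most $n$ queries, whose states have conflict at least $w>0$. Then $\log(P+1)\ge(w/y)\lfloor q/n\rfloor$.*

*Proof.* By Lemma 10, one of the continuations lowers $\Phi$ by at least $w\ln2$. Starting from the empty history, we can choose such a continuation $\lfloor q/n\rfloor$ times. The total drop is at most $y\ln(P+1)$. ∎

**Observation 12.** *Let $J,J'$ be states with $b(J)=0$. Every temporary output of positive value that is live in $J\cap J'$ and spent in $J'$ is disputed.*

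*Proof.* The output is also spent in $J$, because $b(J)=0$. A common spender would lie in $J\cap J'$, where the output is live. ∎

## B Proofs of Theorems 3, 5, and 7

For width, we compare a slow rise of the price with a crash at each point along the way.

**Lemma 13.** *Consider a safe protocol of width at most $k$. Let $\eta>0$ satisfy $N/k\ge1+2\eta$, and put $n=\lceil N/\eta\rceil+1$. Every history of length at most $q-n$ has two continuations, each by at most $n$ queries, with conflict at least $\eta$.*

*Proof.* Continue with the target $0$, and call the resulting state $I_0$. Write $b_j=b(I_j)$. While $b_{j-1}<N$, continue with the target $\min\{N,\,b_{j-1}+\eta\}$, and call the resulting state $I_j$. Then
$$b_0=0,\qquad b_{j-1}<b_j<b_{j-1}+1+\eta .$$
The ascent ends at some $m\le\lceil N/\eta\rceil$ with $b_m\ge N$.

For $j<m$, let $J_j$ be the state reached from $I_j$ if the next target is $0$ instead. Put $K_j=J_j\cap I_m$ for $j<m$, and $K_m=I_m$. The states $I_m$ and $J_j$ are all reached within $n$ queries. We show that $C(J_j,I_m)\ge\eta$ for some $j<m$.

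First, we claim that
$$b(K)\ge b_j\quad\text{for every state }K\text{ with }I_j\subseteq K\subseteq I_m. \tag{2}$$
Indeed, for $i>j$, the state $I_{i-1}\cup(K\cap I_i)$ lies between $I_{i-1}$ and $I_i$. By safety, its balance is at least $b_{i-1}$. Hence the transactions of $K$ in the batch $I_i\setminus I_{i-1}$ have nonnegative total net. Summing over $i>j$ proves (2).

For $j<m$, we have $I_j\subseteq K_j\subseteq J_j$, so safety gives $b(K_j)\le b_j$. Together with (2), this shows that $b(K_j)=b_j$ for all $j\le m$.

Next, let $H_j=K_0\cup\dots\cup K_j$, which is a state inside $I_m$. We show by induction that $b(H_j)\le b_j$. This holds for $j=0$. For $j\ge1$, the state $H_{j-1}\cap K_j$ contains $I_{j-1}$, so Observation 1 and (2) give
$$b(H_j)=b(H_{j-1})+b(K_j)-b(H_{j-1}\cap K_j)\le b_{j-1}+b_j-b_{j-1}=b_j .$$

Let $V_j$ be the set of temporary outputs that are created in $H_j$ and live in $I_m$, and let $g_j$ be their total value. These outputs are live in $H_j$, so $g_j\le b_j$. In particular $g_0=0$, while $g_m=b_m\ge N$. The sets $V_j$ are nested and $|V_m|\le k$, so they grow at most $k$ times. Thus $g_{j+1}-g_j\ge N/k$ for some $j<m$. For this $j$,
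$$g_j\le b_{j+1}-N/k\le b_j+1+\eta-N/k\le b_j-\eta .$$

The temporary outputs live in $K_j$ have value $b_j$. Those still live in $I_m$ belong to $V_j$, so the others have value at least $\eta$. By Observation 12, $C(J_j,I_m)\ge\eta$. ∎

For load, we compare a crash with a slow decline.

**Lemma 14.** *Consider a safe protocol of load at most $c$, and let $m\ge1$ be an integer. Every history of length at most $q-m-1$ has a continuation by $2$ queries and one by $m+1$ queries with conflict at least $N-c-cN/m$.*

*Proof.* Continue with the target $N$, reaching a state $I$ with $b(I)\ge N$. Let $J$ be reached from $I$ by the single target $0$. Let $J'$ be reached from $I$ by the targets $N-iN/m$ for $i=1,\dots,m$.

Each batch of the slow decline changes the balance by less than $1+N/m$ in absolute value. Let $T$ belong to such a batch, and let $I^-$ be the state before that batch. Safety applies to $I^-\cup\mathrm{past}(T)$ and to this state with $T$ removed. Hence $|\mathrm{net}(T)|\le1+N/m$.

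The set $(J\cap J')\setminus I$ has at most $c$ transactions, and each of them occurs in the slow decline. Therefore $b(J\cap J')\ge N-c(1+N/m)$. Since $b(J)=b(J')=0$, Observation 12 gives $C(J,J')\ge b(J\cap J')$. ∎

*Proof of Theorem 3.* For width at most $N-1$, apply Lemma 13 with $\eta=1/(2N)$. For load at most $N-1$, apply Lemma 14 with $m=2N^2$, which gives conflict at least $1/2$. In both cases, Corollary 11 applies with $n=2N^2+1$ and $w=1/(2N)$. ∎

*Proof of Theorem 5.* Take $\eta=N/(4k)$. Since $k\le N/2$, we have $1+2\eta\le N/k$. Apply Lemma 13 and Corollary 11 with $n=4k+1$. ∎

*Proof of Theorem 7.* Apply Lemma 14 with $m=4c$. Since $c\le N/2$, the conflict is at least $w=N/4$. Put $z=c+1$ and $\theta=(\ln z)/z$. Let $\delta$ and $\delta'$ be the drops in potential along the short and the long continuation.

If $\delta\ge w\theta$, the short continuation lowers $\Phi$ by at least $w\theta/2$ per query. Otherwise, Lemma 10 gives $e^{-\delta'/w}\le1-e^{-\theta}\le\theta$. Using $\ln z\le\sqrt z$, we get
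$$\delta'\ge w\ln\frac z{\ln z}\ge\frac w2\ln z .$$
The long continuation has $4c+1\le4z$ queries, so it lowers $\Phi$ by at least $w\theta/8$ per query.

In either case, some continuation lowers $\Phi$ by at least $N\theta/32$ per query. Choose such continuations until the history is longer than $q-4c-1$. Then $y\ln(P+1)\ge(N\theta/32)(q-4c-1)$, which is the claimed bound. ∎

## C Proofs of Theorems 4 and 6

For $A,h\ge1$ and $r\ge0$, we have
$$\sum_{0\le i\le r}\binom qiA^i\ \le\ (Ah)^r\sum_{i=0}^q\binom qih^{-i}\ \le\ (Ah)^re^{q/h}. \tag{3}$$
A *cycle* of a lane runs from level zero to the next return to zero. In both protocols, the level within a cycle first increases and then decreases.

*Proof of Theorem 4.* The case $B=0$ follows from Observation 2, so let $B\ge1$.

The large lanes use at most $N+2kB$ units and the small lanes at most $2mB\le2kB$ units, so they fit into $y$. Since $B\ge(y-N)/(8k)$, there are $O(k)$ large lanes. There are at most $m\log(2B)\le k$ small lanes. Thus there are $O(k)$ live outputs.

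Whenever an empty large lane is needed, no lane is rising, at most one is falling, and at most $\lfloor N/B\rfloor$ large lanes are full. Hence at least $k$ large lanes are empty. During a decrease, the balance is positive, so some lane is falling, full, or rising. The protocol is therefore well defined, and it is one-way by construction.

At the start, and immediately after each reversal, all small lanes are empty and no lane is rising. An increase fills at most one small lane of each capacity, so the next $m$ increases create no rising lane. It follows that there are at most $q/(m+1)$ reversals in total.

A lane that becomes rising has the fewest reversals among at least $k$ lanes. Hence every lane has at most
$$r=\left\lfloor\frac q{k(m+1)}\right\rfloor+1$$
reversals. Since $m+1>k/\log(2B)$, we have $r=O(1+q\log N/k^2)$.

A transaction of a given lane is determined by:

- the number of earlier cycles, which is less than $q$;
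- which of these cycles had a reversal, and at what levels;
- the highest level so far and the current level in the present cycle.

By (3) with $A=B$ and $h=k(m+1)$, a lane has at most $q(B+1)^2\,(eBk(m+1))^r$ transactions. The number of lanes and each of $B$, $k$, and $m$ is at most $y=N/\mu$. The size is thus at most $q\cdot N^{O(r)}$. ∎

*Proof of Theorem 6.* We first check the splitting rule. Both $r$ and $a'$ move weakly in the same direction as $a$, and $a'\ge0$. We claim that after $t$ queries,
$$r\le q+t,\qquad\text{and}\qquad r\ge q-t\ \text{ if }a'>0 .$$
An increase takes $r$ to at most $\max\{r,q\}+1$, and it raises $a'$ only when $r\ge q$. A decrease that leaves $a'>0$ lowers $r$ by at most one. The claim follows by induction. If $a'=0$, then $r=a\ge0$. Thus $0\le r\le2q$ at all times, and every component receives targets within its range. All components move in the same direction, so the protocol is one-way.

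A component uses at most $n+(m+1)B\le n+g$ of its own units. The lower components together use at most $\sum_{j<s}4q\cdot2^j\le(y-N)/2$ units of collateral. The top component uses at most $N+(y-N)/2$. Hence all lanes fit into $y$.

By the choice of $s$, every component satisfies $n=O(g)$ and $g\le\min\{8q,y\}$. If $B=0$, then $n=O(m)$. Otherwise $B\ge g/(4m)$. In both cases the component has $O(m)$ lanes, each with at most one transaction per batch. There are $s+1=O(\log(2+N/q))$ components, which gives the load.

It remains to count the transactions of a lane in a component with $B\ge1$. In each batch, only the last lane that the component moves can make a stop, so the component makes at most $q$ stops in total. As in the previous proof, at least $m$ lanes are empty whenever one is needed. A lane therefore has at most $q/m$ stops when it begins a cycle.

The level sequence before the present cycle is determined by its length and, for each stop, by its position, its level, and one further bit. The bit says whether the next level is $0$ or $B$ in case the next transaction is not a stop. All other levels alternate between $0$ and $B$. By (3) with $A=2B$, $h=m$, and $r=q/m$, there are at most
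$$(q+1)(2eBm)^{q/m}\le(q+1)(ey)^{q/m}$$
such sequences.

The present cycle is determined by the sets of levels visited on the way up and on the way down. This gives at most $4^B\le4^{4q/m}$ possibilities. There are at most $y$ lanes in total, so the size is at most $q\cdot N^{O(1+q/m)}$. ∎

## D Proof of Theorem 8

*Proof of the upper bound.* Group $0$ uses at most $N$ units. Group $i\ge1$ uses at most
$$\beta_{i-1}^2/\beta_i\le2^{\,n-2e_{i-1}+e_i}\le y\,2^{-e_{i-1}/2}$$
units. The $e_i$ are strictly increasing integers, so these amounts sum to at most $4y\,2^{-e_0/2}\le y-N$.

Group $0$ has at most $2^{e_0+1}=O(1)$ lanes. In every other group, at most two lanes move per query. The $e_i$ grow geometrically, so $s=O(1+\log\log N)$, which gives the load. There are at most $y$ lanes, and each alternates between two levels. Hence the size is at most $yq$. ∎

*Proof of the lower bound.* By Corollary 11, it suffices to show that every history shorter than $q$ has two continuations by one query with conflict at least $y/N^2$. Suppose that this fails for a history with state $I$.

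Let $I_1,\dots,I_n$ be the states reached by the targets $0,2,\dots,2\lfloor N/2\rfloor$. Then $N/2<n\le N$, and their balances are pairwise more than one apart. The sum of their pairwise conflicts is less than $y$. Put $S=\bigcup_j(I_j\setminus I)$.

We first bound the total value that $S$ moves. The *depth* of $T\in S$ is the number of transactions in a longest chain in $\mathrm{past}(T)\setminus I$, and it is at most $c$. Let $A_d$ be the sum of the input values of the transactions in $S$ of depth at most $d$, with $A_0=0$.

These transactions spend only outputs that are live in $I$ or created at depth less than $d$. Such outputs have total value $y+A_{d-1}$. An output with $\nu$ spenders in $S$ is disputed for at least $\nu-1$ pairs of states, so repeated spending adds less than $y$. Thus $A_d\le A_{d-1}+2y$, and
$$\sum_{T\in S}|\mathrm{net}(T)|\le A_c\le Y:=2cy .$$

Each number $b(I_j)-b(I)$ is the sum of the nets of at most $c$ members of $S$. We show that there are too few well-separated sums of this form. Put $Z=32c^3/\mu$ and $v_\ell=YZ^{-2^{\ell-1}}$ for $\ell\ge1$. At most $Z^{2^{\ell-1}}$ members of $S$ have $|\mathrm{net}|>v_\ell$.

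Order the terms of a sum by decreasing absolute value. Let $i\in\{0,\dots,c\}$ be the largest index such that, for all $\ell\le i$, the $\ell$-th term exists and exceeds $v_\ell$ in absolute value. The first $i$ terms can be chosen in at most $\prod_{\ell\le i}Z^{2^{\ell-1}}=Z^{2^i-1}$ ways. The remaining terms add up to at most $cv_{i+1}$ in absolute value.

For each choice of the first $i$ terms, the sum thus lies in an interval of length $2cv_{i+1}$. Such an interval contains at most $2cv_{i+1}+1$ of our $n$ sums. Therefore
$$n\le\sum_{i=0}^cZ^{2^i-1}\left(2cYZ^{-2^i}+1\right)\le\frac{2c(c+1)Y}Z+Z^{2^c}\le\frac N4+\frac N4 .$$
The last step uses $2c(c+1)Y\le8c^3N/\mu$ and the hypothesis $N\ge4Z^{2^c}$. This contradicts $n>N/2$. ∎
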